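\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{theorem*}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\SL}{\mathrm{SL}_2(\mathbb{R})}
\newcommand{\Kccs}{\mathfrak{K}_{ccs}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\area}{area}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\im}{Im}

\title{Smoothed Polygons without Optimal Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article gives a short elementary proof of Mahler's First conjecture, a
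theorem of Hales and Vajjha: a centrally symmetric convex disk whose densest
packing is as sparse as possible is bounded by finitely many line segments and
arcs of hyperbolas.

The proof starts from Reinhardt's results of 1934 and makes two comparisons of
area. The first shows that every critical hexagon of a minimizer touches it
along a long edge. The second determines the motion of the hexagon while it
rests on that edge. No maximum principle, analysis of chattering, or computer
calculation is needed.
\end{abstract}

\section{Introduction}

This article proves by plane geometry and calculus that the most unpackable
centrally symmetric convex disk is a smoothed polygon. The theorem belongs to
Hales and Vajjha~\cite[Theorem~16.3.1]{HV}. Only the proof is new.

A \emph{convex disk} is a compact convex subset of $\R^2$ with interior points.
We write $\Kccs$ for the set of convex disks that are symmetric about the
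origin, and $\delta(K)$ for the greatest density of a packing of the plane by
congruent copies of $K$.

\subsection{Reinhardt's Problem}

Reinhardt~\cite{R} asked which disks attain
\[
\delta_{\min}=\inf_{K\in\Kccs}\delta(K).
\]
We call them \emph{minimizers}. The circle, of density
$\pi/\sqrt{12}=0.9068\ldots$, is not one of them. By rounding the vertices of a
regular octagon with hyperbolas, Reinhardt obtained a disk of density
$0.9024\ldots$, which he conjectured to be a minimizer.

A \emph{smoothed polygon} is a disk in $\Kccs$ without corners whose boundary
is a finite alternating sequence of line segments and hyperbolic arcs, where
the asymptotes of each arc are the lines through two of the segments.
\emph{Mahler's First conjecture}, named in~\cite{HV} after a remark
in~\cite{M2}, says that every minimizer is a smoothed polygon.

\subsection{History of Mahler's First Conjecture}

Reinhardt, and independently Mahler~\cite{M1,M2,M3}, showed that a minimizer
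exists and that its boundary is swept out by the side midpoints of a family of
circumscribed hexagons of least area. Hales~\cite{H11} proved the conjecture for
minimizers with piecewise analytic boundary, and then recast the problem in
terms of optimal control~\cite{H17}. Hales and Vajjha~\cite{HV} gave the first
complete proof. Their main obstacle is \emph{chattering}, the accumulation of
infinitely many edges at a point. They exclude it by blowing up the singular
locus of the Pontryagin system and studying a Poincar\'e map with computer
assistance.

In 2026, Xue~\cite{X} posted a long computer-assisted proof of the full
Reinhardt conjecture. That paper reports independent proofs by Vu-Le
(formalized in Lean) and Schmutz (computer-assisted), which we know only from
this report. It also contains a new proof of Mahler's First
conjecture~\cite[Theorem~A.4]{X}, which is the closest predecessor of ours. As
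outlined in~\cite[\S\S1.1, 2]{X}, that proof takes the control problem and its
regularity theory from~\cite{HV}. It combines a bound on the matrix costate of
the maximum principle with the maximum principle on an edge of the control
triangle. Xue's inequality~\cite[(2.13)]{X} bounds the determinant of the costate
by comparing the area of the disk with $\pi$. Our Lemma~\ref{lem:circle} is a
counterpart of that inequality without costates, and priority for this use of
the circle belongs to Xue.

The present proof dispenses with the control problem. It has no costates or
switching functions, and it never differentiates the unknown boundary twice.

\subsection{Article Summary}

Section~\ref{sec:history} states the classical results that we assume and
parameterizes the boundary of a minimizer $K$ by six moving points.

Section~\ref{sec:turn} contains the observation that makes the proof short. The
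six points may be moved along \emph{any} continuous path of area-preserving
linear maps that carries each point to the next. The convex hull of their
tracks always has area at least that of $K$. Perturbations of the boundary
therefore need not be convex or smooth.

In Section~\ref{sec:long}, we insert six short elliptic arcs into the boundary
and close it up again at six prescribed points, ignoring convexity there.
Because $K$ packs worse than the circle, the insertion can be placed so that it
saves area. Taking the convex hull cannot cancel the saving unless one of the
prescribed points lies on a long edge. There are only finitely many long edges,
so the motion splits into finitely many intervals on each of which one of the
points moves in a straight line. Section~\ref{sec:edge} treats such an interval
by a rearrangement in one variable. Section~\ref{sec:mahler} deduces both forms
of the theorem of Hales and Vajjha.

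\begin{theorem*}[Mahler's First, Theorems~\ref{thm:polygon} and~\ref{thm:bang}]
Every minimizer is a smoothed polygon. Every global minimizer of the Reinhardt
optimal control problem has a bang-bang control with finitely many switches.
\end{theorem*}

\section{Historical Results}\label{sec:history}

\subsection{Critical Hexagons}

Identify $\R^2$ with $\mathbb{C}$. Let $\mb{s}_j=e^{i\pi j/3}$, with indices
modulo $6$, and let $R$ be the rotation by $\pi/3$. Sums over $j$ have six terms.
A \emph{multi-point} is a sextuple $(h\mb{s}_j)$ with $h\in\SL$. Equivalently,
it is a sextuple $(\mb{v}_j)$ such that
\[
\mb{v}_{j-1}+\mb{v}_{j+1}=\mb{v}_j,\qquad
\mb{v}_{j+3}=-\mb{v}_j,\qquad
\det(\mb{v}_j,\mb{v}_{j+1})=\sqrt3/2 .
\]
All \emph{hexagons} are convex and symmetric about the origin, and a
parallelogram counts as a degenerate hexagon. The side midpoints $\mb{m}_j$ of a
hexagon $H$, in counterclockwise order, satisfy the first two relations, and
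$\area(H)=4\det(\mb{m}_0,\mb{m}_1)$. Hence
\begin{equation}\label{eqn:mid}
\mb{m}_j=\lambda h\mb{s}_j,\qquad \area(H)=\lambda^2\sqrt{12},
\end{equation}
for some $h\in\SL$ and $\lambda>0$. A hexagon of least area containing
$L\in\Kccs$ is called \emph{critical} and is denoted $H_L$.

The next theorem is all that we assume about packings.

\begin{theorem}[Reinhardt, Fejes T\'oth]\label{thm:classical}\leavevmode
\begin{enumerate}
\item For every $L\in\Kccs$, we have $\delta(L)=\area(L)/\area(H_L)$.
\item A minimizer exists, and $\delta_{\min}<\pi/\sqrt{12}$.
\item A minimizer $K$ has no corners: each boundary point has a unique support
line. Each boundary point is a side midpoint of a critical hexagon, all of
whose side midpoints lie on $\partial K$.
\end{enumerate}
\end{theorem}

For lattice packings, this is proved in~\cite[pp.~219--222, 230]{R}; there is an
English summary in~\cite[\S\S1--2]{H11}. Fejes T\'oth~\cite{FT} showed that
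general packings of a disk in $\Kccs$ are no denser than its best lattice packing.

\subsection{Boundary Parameterization}

Fix a minimizer $K$, scaled so that $\area(H_K)=\sqrt{12}$. Then
\begin{equation}\label{eqn:T}
T:=\area(K)=\sqrt{12}\,\delta_{\min}<\pi .
\end{equation}
For $\mb{v}\in\partial K$, let $\ell_{\mb{v}}$ be the linear functional with
$\ell_{\mb{v}}(\mb{v})=1$ and $\ell_{\mb{v}}\le1$ on $K$. The following
parameterization is called a \emph{multi-curve} in~\cite{H11,HV}. We include
its construction.

\begin{lemma}\label{lem:multi}
There is a $C^1$ map $g:\R\to\SL$ such that the curves
$\sigma_j(t)=g(t)\mb{s}_j$ have the following properties.
\begin{enumerate}
\item Each $\sigma_j$ runs counterclockwise around $\partial K$, and
\begin{equation}\label{eqn:star}
\det(\sigma_j',\sigma_{j+1}')>0,\qquad 0<\ell_{\sigma_j}(\sigma_{j\pm1})<1 .
\end{equation}
\item Two multi-points on $\partial K$ that agree at one index are equal.
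\item Area is swept out at unit rate: $\frac12\sum_j\det(\sigma_j,\sigma_j')=1$.
\item For every $t$, we have $g(t+T)=g(t)R$, and the six arcs
$\sigma_j([t,t+T])$ cover $\partial K$ and meet only at their endpoints.
\end{enumerate}
\end{lemma}

\begin{proof}
No critical hexagon of $K$ is a parallelogram. Its vertices would lie outside
$K$, which has no corners, and cutting off two opposite vertices would leave a
smaller hexagon containing $K$.

Let $\sigma_0$ be a counterclockwise arclength parameterization of $\partial K$;
it is $C^1$. By Theorem~\ref{thm:classical} and~\eqref{eqn:mid}, the point
$\sigma_0(t)$ extends to a multi-point $\sigma_j(t)=g(t)\mb{s}_j$ on
$\partial K$, formed by the side midpoints of a critical hexagon. The tangent
at $\sigma_j$ contains the $j$th side and no other midpoint. Thus the two
numbers $\ell_{\sigma_j}(\sigma_{j\pm1})$ are less than $1$. Their sum is $1$, so
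they are positive.

The line $\det(\sigma_0,\cdot)=\sqrt3/2$ contains both $\sigma_1$ and
$\sigma_2$, so it is not a support line. It therefore meets $\partial K$ only at
these two points, and it does so transversally. Together with
$\sigma_1-\sigma_2=\sigma_0$, this proves~(2) for the index $0$, and hence for
every index by relabeling. The implicit function theorem shows that $g$ is $C^1$.

Each $\sigma_j'$ is a multiple of the counterclockwise side vector $\mb{e}_j$ of
the hexagon, and the multiple is positive for $j=0$. Since $\mb{e}_1$ is a
combination of $\mb{e}_0$ and $\mb{e}_2$ with positive coefficients, the relation
$\sigma_1'=\sigma_0'+\sigma_2'$ makes all the multiples positive. This
proves~(1). A change of parameter gives~(3).

Starting at time $t$, the six points $\sigma_j$ first reach the positions
$\sigma_{j+1}(t)$ simultaneously, by~(2). They have then swept out $K$ exactly
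once, which takes time $T$ by~(3). This proves~(4).
\end{proof}

We are free to translate time, to shift the index $j$, and to replace $(K,g)$ by
$(hK,hg)$ with $h\in\SL$. We say that $\sigma_j$ is \emph{straight} on a time
interval if it stays on one line during that interval.

\section{Turning a Hexagon}\label{sec:turn}

\begin{definition}
A \emph{turn} is a continuous path $h:[t_0,t_1]\to\SL$ with $h(t_1)=h(t_0)R$.
Its \emph{track} is the set of all points $h(t)\mb{s}_j$.
\end{definition}

For example, the restriction of $g$ to $[0,T]$ is a turn with track $\partial K$.

\begin{lemma}[Turning lemma]\label{lem:turn}
If $L\in\Kccs$ contains the track of a turn, then $\area(H_L)\ge\sqrt{12}$.
Consequently, $\area(L)\ge\area(K)$.
\end{lemma}

\begin{proof}
Let $H=H_L$. After applying an element of $\SL$ to $L$, $H$, and the turn, we may
assume by~\eqref{eqn:mid} that $H$ has side midpoints
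$\mb{m}_j=\lambda\mb{s}_j$. We must show that $\lambda\ge1$.

The paths $h$, $hR$, $hR^2$ have the same track, and together they lead from
$h(t_0)$ to $-h(t_0)$. Somewhere along the way, the difference of the two
off-diagonal entries vanishes. A symmetric matrix of determinant $1$ has real
reciprocal eigenvalues. Changing its sign if necessary, we obtain a matrix $A$
with
\[
\tr(A)\ge2,\qquad A\mb{s}_j\in H\quad\text{for all } j .
\]
Let $\mb{e}_j$ be the counterclockwise side vectors of $H$. The maximum of
$\det(\cdot,\mb{e}_j)$ on $H$ is attained at $\mb{m}_j$. The divergence theorem
for the vector field $\mb{z}\mapsto A\mb{z}$ now gives
\[
\tr(A)\area(H)=\sum_j\det(A\mb{m}_j,\mb{e}_j)
=\lambda\sum_j\det(A\mb{s}_j,\mb{e}_j)
\le\lambda\sum_j\det(\mb{m}_j,\mb{e}_j)=2\lambda\area(H).
\]
Hence $\lambda\ge1$. Finally,
$\area(L)=\delta(L)\area(H)\ge\delta_{\min}\sqrt{12}=\area(K)$.
\end{proof}

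\begin{remark}
The case in which $L$ has no corners and the six points run along $\partial L$
goes back to Reinhardt; see~\cite[Lemmas~8, 23]{H11}. The general case presents
Reinhardt's problem as a relative of P\'al's convex Kakeya problem~\cite{P}, with
a hexagon in place of the needle and $\SL$ in place of the rigid motions.
\end{remark}

\section{Long Edges}\label{sec:long}

The \emph{face} of a point $\mb{v}\in\partial K$ is
$F(\mb{v})=K\cap\{\ell_{\mb{v}}=1\}$. A face with more than one point is an
\emph{edge}. Since $K$ has no corners, the faces partition $\partial K$. We
measure a subset $E$ of $\partial K$ by the area $\mu(E)$ of the union of the
segments joining it to the origin. Thus $d\mu=\frac12\det(\mb{v},d\mb{v})$.

\subsection{Comparison with the Circle}

Set
\[
Y(t)=g'(t)g(t)^{-1},\qquad Q_t(\mb{z})=\det(\mb{z},Y(t)\mb{z}).
\]
The matrix $Y(t)$ is traceless, continuous in $t$, and periodic with period $T$.
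Since $\sigma_j'=Y\sigma_j$, Lemma~\ref{lem:multi} gives $\det Y>0$ and
\begin{equation}\label{eqn:unit}
\tfrac12\sum_jQ_t(\sigma_j(t))=1 .
\end{equation}
In particular $Y(t)$ has no real eigenvector, and the quadratic form $Q_t$ is
positive definite. The next lemma finds a time at which the sum
in~\eqref{eqn:unit} becomes larger if the moving points are replaced by their
initial positions. Besides~\cite[(2.13)]{X}, it is related to Kuperberg's area
formula~\cite[\S B.3]{HV}.

\begin{lemma}\label{lem:circle}
If $g(0)=I$, then there exists $\tau\in(0,T)$ such that
\[
\tfrac12\sum_jQ_\tau(\mb{s}_j)\ge\frac{2\pi}{T}-1 .
\]
\end{lemma}

\begin{proof}
Put $b(t)=\frac12\sum_jQ_t(\mb{s}_j)>0$. In complex notation,
\[
gz=\alpha z+\beta\bar z,\qquad g^{-1}z=\bar\alpha z-\beta\bar z,\qquad
|\alpha|^2-|\beta|^2=1 .
\]
Using $\det(z_1,z_2)=\im(\bar z_1z_2)$ and $\sum_j\mb{s}_j^2=0$, we rewrite
\eqref{eqn:unit} and the definition of $b$ as
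\[
1=3\im(\bar\alpha\alpha'+\bar\beta\beta'),\qquad
b=3\im(\bar\alpha\alpha'-\bar\beta\beta').
\]
Adding gives $1+b=6|\alpha|^2(\arg\alpha)'$, so $\arg\alpha$ is increasing. It
increases by at least $\pi/3$ on $[0,T]$, because $\alpha(0)=1$ and
$\alpha(T)=e^{i\pi/3}$. Since $|\alpha|\ge1$, we obtain
$\int_0^T(1+b)\,dt\ge2\pi$. The mean value theorem provides $\tau$.
\end{proof}

\subsection{Inserting Elliptic Arcs}

Give $\R^2$ the norm with unit ball $K$, and let $C=\max_t\|Y(t)\|$ in the
corresponding operator norm. This constant is unchanged when we translate time
or replace $(K,g)$ by $(hK,hg)$.

\begin{proposition}\label{prop:long}
For every time $t_0$, the union $B$ of the six faces $F(\sigma_j(t_0))$ satisfies
\[
\mu(B)\ge\frac{\pi-T}{2CT}.
\]
\end{proposition}

\begin{proof}
We may assume that $t_0=0$ and $g(0)=I$. Take $\tau$ from
Lemma~\ref{lem:circle}, and write $Y=Y(\tau)$ and $Q=Q_\tau$.

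\smallskip\noindent\emph{The competitor.}
For small $\eps>0$, form a turn from $I$ to $R$ in four stages:
\[
\begin{array}{ll}
g(t), & t\text{ from }0\text{ to }\tau;\\
e^{rY}g(\tau), & r\text{ from }0\text{ to }\eps;\\
e^{\eps Y}g(t), & t\text{ from }\tau\text{ to }T;\\
e^{rY}R, & r\text{ from }\eps\text{ back to }0.
\end{array}
\]
Let $K_\eps\in\Kccs$ be the convex hull of its track. For $\mb{v}\in\partial K$, put
\[
\rho_\eps(\mb{v})=\max\{\rho:\rho\mb{v}\in K_\eps\},\qquad
\phi_\eps=\frac{\rho_\eps^2-1}{2\eps}.
\]
The area of $K_\eps$ is $\int\rho_\eps^2\,d\mu$, so the turning lemma says that
\begin{equation}\label{eqn:nonneg}
\int_{\partial K}\phi_\eps\,d\mu\ge0 .
\end{equation}
Every point of the track has the form $e^{rY}\mb{z}$ with $\mb{z}\in\partial K$
and $0\le r\le\eps$. Hence $\rho_\eps\le e^{C\eps}$. The functions $\phi_\eps$ are
therefore uniformly bounded above, and $\limsup_{\eps\to0}\phi_\eps\le C$
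everywhere. We improve this bound outside $B$.

\smallskip\noindent\emph{Support lines of the competitor.}
Let $\Gamma_j$ be the arc described by the image of $\mb{s}_j$ during the first
three stages. Its velocity in these stages is
\[
\sigma_j'(t),\qquad e^{rY}\sigma_j'(\tau),\qquad e^{\eps Y}\sigma_j'(t).
\]
The velocity is continuous and nonzero, and its argument is nondecreasing. The
last assertion holds in the first and third stages because $K$ and $e^{\eps Y}K$
are convex, and in the second because $Q$ is positive definite. As $\eps\to0$,
the total change of this argument tends to the angle between two adjacent side
vectors of a critical hexagon, which is less than $\pi$. So for small $\eps$, the
arc $\Gamma_j$ lies in the closed half-plane to the left of each of its tangents.

Fix $\mb{v}\in\partial K\setminus B$. Write $\mb{v}=\sigma_j(t)$ with $0<t<T$, and set
\[
\ell^\eps=\ell_{\mb{v}}\quad\text{if }t\le\tau,\qquad
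\ell^\eps=\ell_{\mb{v}}\circ e^{-\eps Y}\quad\text{if }t>\tau .
\]
The line $\ell^\eps=1$ is a tangent of $\Gamma_j$, so $\ell^\eps\le1$ on
$\Gamma_j$. The face $F(\mb{v})$ is connected and contains none of the points
$\mb{s}_k$, so it lies in the open arc $\sigma_j((0,T))$. Thus $\ell_{\mb{v}}<1$
on the compact set $Z=\partial K\setminus\sigma_j((0,T))$. Every point of the
track outside $\Gamma_j$ has the form $e^{rY}\mb{z}$ with $\mb{z}\in Z$ and
$0\le r\le\eps$. It follows that $\ell^\eps\le1$ on the whole track, and hence on
$K_\eps$, once $\eps$ is small enough (depending on $\mb{v}$). Then
$\rho_\eps(\mb{v})\le1/\ell^\eps(\mb{v})$, which yields
\[
\limsup_{\eps\to0}\phi_\eps(\mb{v})\le
\begin{cases}
0,& t\le\tau,\\
\ell_{\mb{v}}(Y\mb{v}),& t>\tau .
\end{cases}
\]

\smallskip\noindent\emph{The change in area.}
Let $M=\bigcup_j\sigma_j((\tau,T))$. Apply Fatou's lemma to~\eqref{eqn:nonneg}
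along a sequence $\eps\to0$. Since $|\ell_{\mb{v}}(Y\mb{v})|\le C$, we get
\begin{equation}\label{eqn:fatou}
0\le\int_{M\setminus B}\ell_{\mb{v}}(Y\mb{v})\,d\mu+C\mu(B)
\le\int_M\ell_{\mb{v}}(Y\mb{v})\,d\mu+2C\mu(B).
\end{equation}
Along $\partial K$, we have
$\ell_{\mb{v}}=\det(\cdot,\mb{v}')/\det(\mb{v},\mb{v}')$. Because $Y$ is traceless,
\[
\ell_{\mb{v}}(Y\mb{v})\,d\mu=\tfrac12\det(Y\mb{v},d\mb{v})=-\tfrac14\,dQ(\mb{v}).
\]
By~\eqref{eqn:unit} and the choice of $\tau$,
\[
\int_M\ell_{\mb{v}}(Y\mb{v})\,d\mu
=\tfrac14\sum_j\bigl(Q(\sigma_j(\tau))-Q(\mb{s}_{j+1})\bigr)
\le-\frac{\pi-T}{T}.
\]
Substitution in~\eqref{eqn:fatou} finishes the proof.
\end{proof}

\begin{corollary}\label{cor:cover}
The interval $[0,T]$ can be divided into finitely many intervals, on each of
which some $\sigma_j$ is straight.
\end{corollary}

\begin{proof}
Call an edge $E$ \emph{long} if $\mu(E)\ge(\pi-T)/(12CT)$. This threshold is
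positive by~\eqref{eqn:T}, so there are finitely many long edges. For each long
edge $E$ and each $j$, the set $\{t\in[0,T]:\sigma_j(t)\in E\}$ consists of at
most two closed intervals. By Proposition~\ref{prop:long}, these intervals
cover $[0,T]$. Divide $[0,T]$ at all their endpoints.
\end{proof}

\section{Motion along an Edge}\label{sec:edge}

When one curve is straight, the area depends linearly on the position of that
curve along its line. This was observed by Hales~\cite[\S6]{H11}, and it
underlies the edge control problem of~\cite[\S8.1]{HV}. We solve the resulting
problem with the argument of the bathtub principle~\cite[Theorem~1.14]{LL}.

\begin{proposition}\label{prop:edge}
Suppose that $\sigma_j$ is straight on an interval $[t_0,t_1]\subset[0,T]$. Then
this interval can be divided into at most six intervals, on each of which
$\sigma_{j-1}$ or $\sigma_{j+1}$ is also straight.
\end{proposition}

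\begin{proof}
Take $j=0$. Choose positively oriented linear coordinates in which the first
coordinate of $\sigma_0$ equals $2$ and $\det(\sigma_0,\sigma_1)=2$. This
multiplies all areas by the same constant. The multi-point relations give
\begin{equation}\label{eqn:coords}
\sigma_0=2\,(1,p),\qquad \sigma_{\pm1}=(1\mp x)\,(1,p)\pm(0,1)
\end{equation}
for $C^1$ functions $x$ and $p$ of $t$, with $p'>0$. By~\eqref{eqn:star}, we have
$|x|<1$ and $x'>0$. Use $x\in[x_0,x_1]$ as the parameter, and set $w=dp/dx$.
This function is positive and continuous.

The arcs $\sigma_{\pm1}$ are graphs over the first coordinate, with slopes
$k_\pm=p+(x\mp1)w$. Convexity means that both slopes are nondecreasing in $x$. In
the sense of distributions, $(x\mp1)\,dk_\pm=d\bigl((x\mp1)^2w\bigr)$. Convexity
is therefore equivalent to the conditions
\begin{equation}\label{eqn:mono}
(1-x)^2w\ \text{ is nonincreasing},\qquad (1+x)^2w\ \text{ is nondecreasing}.
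\end{equation}
Where the first of these functions is constant, $\sigma_1$ is straight. Where
the second is constant, $\sigma_{-1}$ is straight. The area swept out by the six
curves $\pm\sigma_0,\pm\sigma_1,\pm\sigma_{-1}$ is
\begin{equation}\label{eqn:edge-area}
\int_{x_0}^{x_1}\bigl(4w+1+(1-x)^2w+1+(1+x)^2w\bigr)\,dx
=\int_{x_0}^{x_1}\bigl(2+6w+2x^2w\bigr)\,dx .
\end{equation}

Let $\tilde w$ be a positive continuous function that satisfies~\eqref{eqn:mono}
and has the same endpoint values and the same integral as $w$. Substitute
$\tilde p(x)=p(x_0)+\int_{x_0}^x\tilde w$ for $p$ in~\eqref{eqn:coords}. We obtain
six convex arcs with the same endpoints and end tangents as the old ones.
Together with the rest of $\partial K$, they bound a disk in $\Kccs$. Its
boundary is the track of a turn, because~\eqref{eqn:coords} satisfies the
multi-point relations for any $p$. The turning lemma and~\eqref{eqn:edge-area} give
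\begin{equation}\label{eqn:moment}
\int x^2(\tilde w-w)\,dx\ge0 .
\end{equation}

To choose $\tilde w$, note that~\eqref{eqn:mono} says exactly that
\[
f=\log\bigl((1-x^2)w\bigr)\quad\text{is a $1$-Lipschitz function of}\quad
y=\log\frac{1+x}{1-x}.
\]
On an interval $a\le y\le b$, the largest and smallest $1$-Lipschitz functions
that agree with $f$ at the endpoints are
\[
\min\{f(a)+y-a,\ f(b)+b-y\},\qquad \max\{f(a)-y+a,\ f(b)-b+y\}.
\]
Given $c\in[0,1]$, cut $[x_0,x_1]$ at whichever of the points $\pm c$ lie in its
interior. Replace $f$ by the largest function on the piece where $|x|\le c$, and
by the smallest function on each of the other pieces. The corresponding function
$w_c$ is positive and continuous, satisfies~\eqref{eqn:mono}, and agrees with $w$
at $x_0$ and $x_1$. By construction,
\begin{equation}\label{eqn:sign}
(x^2-c^2)(w_c-w)\le0\quad\text{on }[x_0,x_1].
\end{equation}
The integral of $w_c$ is continuous in $c$, and $w_0\le w\le w_1$. Choose $c$ so
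that $\int w_c=\int w$. Then~\eqref{eqn:moment} applies to $\tilde w=w_c$ and shows
that the continuous function in~\eqref{eqn:sign} has nonnegative integral. That
function must vanish, so $w=w_c$.

The graph of $f$ thus consists of at most six segments of slope $\pm1$. On each
of them, one of the two functions in~\eqref{eqn:mono} is constant.
\end{proof}

\section{A Proof of Mahler's First Conjecture}\label{sec:mahler}

\subsection{Smoothed Polygons}

\begin{theorem}[Mahler's First conjecture]\label{thm:polygon}
Every minimizer $K$ is a smoothed polygon. More precisely, $[0,T]$ can be divided
into finitely many intervals, on each of which, for some $j$, the curves
$\sigma_{j-1}$ and $\sigma_{j+1}$ move along lines and $\sigma_j$ moves along a
hyperbola with these lines as asymptotes.
\end{theorem}

\begin{proof}
Corollary~\ref{cor:cover} and Proposition~\ref{prop:edge} give finitely many
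intervals on which two of the three pairs $\pm\sigma_0,\pm\sigma_1,\pm\sigma_2$
are straight. Consider one such interval, and let $\pm\sigma_j$ be the remaining
pair. The lines of $\sigma_{j-1}$ and $\sigma_{j+1}$ are not parallel, since
$\det(\sigma_{j-1}',\sigma_{j+1}')=\det(\sigma_{j-1}',\sigma_j')>0$. In suitable
linear coordinates,
\[
\sigma_{j-1}=(1,-\eta),\qquad \sigma_{j+1}=(-\xi,1),\qquad
\sigma_j=(1-\xi,1-\eta).
\]
Here $\xi,\eta>0$ by~\eqref{eqn:star}, and
$\det(\sigma_{j-1},\sigma_{j+1})=1-\xi\eta$ is constant. Hence $\sigma_j$ follows a
hyperbola with the stated asymptotes.

Extend the subdivision to $\R$ by means of $g(t+T)=g(t)R$. If the same pair is
curved on two adjacent intervals, then the lines agree on these intervals,
because $K$ has no corners. The hyperbolas then agree too, and we merge the
intervals. After all such mergers, each hyperbolic arc of $\sigma_0$ is preceded
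and followed by a segment. Consecutive segments are collinear, and $\sigma_0$
traverses all of $\partial K$. So $K$ is a smoothed polygon.
\end{proof}

\subsection{Bang-bang Controls}

It remains to translate this result into the language
of~\cite[\S\S3.2--3.6]{HV}. A \emph{trajectory} of the Reinhardt optimal control
problem is a $C^1$ path $g:[0,t_f]\to\SL$, with $t_f$ free, that satisfies the
following conditions. Here $X=g^{-1}g'$ and $\sigma_j=g\mb{s}_j$.
\begin{itemize}
\item $X$ is Lipschitz and $\det X=1$.
\item Each $\sigma_j'$ is a combination of $\sigma_{j+1}$ and $\sigma_{j+2}$ with
positive coefficients (the \emph{star condition}).
\item $\kappa_j:=\det(\sigma_{2j}',\sigma_{2j}'')\ge0$ almost everywhere, for $j=0,1,2$.
\item $g(0)=I$, $g(t_f)=R$, and $X(t_f)=R^{-1}X(0)R$.
\end{itemize}
Its \emph{cost} is $\int_0^{t_f}\frac12\sum_j\det(\sigma_j,\sigma_j')\,dt$. Its
\emph{control} is $u=(\kappa_0,\kappa_1,\kappa_2)/(\kappa_0+\kappa_1+\kappa_2)$,
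which takes values in a triangle.\footnote{In~\cite{HV}, this relation is solved
for $X'$ and written $X'=[Z_u,X]/\tr(Z_uX)$, where $Z_u$ is the traceless matrix
with $\det(\mb{s}_{2j},Z_u\mb{s}_{2j})=u_j$. Both forms say that $X+X^{-1}X'$ is a
positive multiple of $Z_u$.} The control is \emph{bang-bang with finitely many
switches} if it agrees almost everywhere with a step function whose values are
vertices of the triangle.

\begin{theorem}\label{thm:bang}
Trajectories of least cost exist, and the control of each of them is bang-bang
with finitely many switches.
\end{theorem}

\begin{proof}
Take the path of Lemma~\ref{lem:multi} on $[0,T]$, arrange that $g(0)=I$, and
reparameterize it so that $\det X=1$. Then $X$ is continuous. By
Theorem~\ref{thm:polygon} it is piecewise analytic, and hence Lipschitz. The star
condition follows from~\eqref{eqn:star}, because $\sigma_j'$ is a positive
multiple of
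$\ell_{\sigma_j}(\sigma_{j-1})\sigma_{j+1}+\ell_{\sigma_j}(\sigma_{j+1})\sigma_{j+2}$.
We thus have a trajectory of cost $T$.

Now let $g$ be any trajectory of cost at most $T$. It is homotopic, with fixed
endpoints, to the rotation through $m\pi/3$ for some $m\equiv1\pmod 6$. The vector
$\mb{z}=g^{-1}\mb{s}_0$ then turns clockwise through $m\pi/3$, with angular speed
$\det(\mb{z},X\mb{z})/|\mb{z}|^2$. The quadratic form $\det(\mb{z},X\mb{z})$ is
positive definite, by $\det X=1$ and the star condition. Its trace is
$\frac13\sum_j\det(\mb{s}_j,X\mb{s}_j)$, which is two thirds of the cost
integrand. Hence $0<m\pi/3\le2T/3<2\pi/3$, and $m=1$.

The six curves $\sigma_j$ therefore join into a closed $C^1$ curve that goes once
around the origin with increasing polar angle and nonnegative curvature. This
curve bounds a disk $L\in\Kccs$ whose area is the cost. By the turning lemma,
\[
T\ge\area(L)=\delta(L)\area(H_L)\ge\delta_{\min}\sqrt{12}=T .
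\]
So the least cost is $T$, and $L$ is a minimizer with $\area(H_L)=\sqrt{12}$. By
Lemma~\ref{lem:multi}(2), the path $g$ is a reparameterization of the one which
that lemma attaches to $L$. Theorem~\ref{thm:polygon} divides $[0,t_f]$ into
finitely many intervals on which two of the $\kappa_j$ vanish and the third is
positive. On each of these intervals, $u$ is a fixed vertex of the triangle.
\end{proof}

\end{document}
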